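# RIGID ANCHORS: NORMALIZATION VERSUS UNIQUE FIXED POINTS IN SCORE-MATCHED MAXIMUM-ENTROPY REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score matching recovers the log-density of a noise-corrupted policy only up to an offset. SNARL sets this offset with a Gaussian anchor and uses the resulting energy as an entropy bonus. We determine which anchors give unique actor–critic fixed points when the scores are exact, the temperature is fixed, and the actor ranges over all distributions on $[-1,1]^d$. If the energy at noise level $t$ is read at clean actions, as in SNARL, exactly one anchor, up to a constant, does so in every finite-state MDP. It is a Rényi-2 normalization, whose offset varies by $\frac d4\log\frac1t+O(d)$ nats and whose critic, as $t\to0$, runs at half the actor's temperature. Among anchors whose offset varies by at most $B$, the smallest worst-case distance between two fixed points is $\Theta(de^{-4B/d})$ nats per step. This holds for discounts $\gamma\ge\frac12$ and $B\le\frac d4\log\frac1t-Cd$, with $C$ universal. If the energy is instead read at actions corrupted to level $t$, only exact normalization gives uniqueness. For $d\ge2$, no anchor does at any intermediate level.

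## 1 INTRODUCTION

Maximum-entropy reinforcement learning (MaxEnt RL) rests on a soft Bellman equation with a unique solution (Haarnoja et al., 2018). The equation involves the policy's log-density, which an implicit generator does not supply. SNARL (Anonymous, 2027) substitutes an energy learned by space and time score matching. The scores leave one offset per state undetermined, and an anchor loss selects it.

The existing analysis judges an anchor by its normalization error. With exact scores and an anchor placed at noise level $t_{\max}$, SNARL's Proposition A.2 bounds this error by $d(1-t_{\max})/t_{\max}$. The natural way to improve the method is then to drive the error to zero.

This improvement has a limit. The energy describes a corrupted policy, but the actor and critic read it at clean actions. The loop can then have several fixed points even when the energy is exactly normalized. Since an anchor may depend on the policy in any way, one could hope that a small correction restores uniqueness. We show that there is only one such correction and that it is large.

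For exact scores, a fixed temperature and an unrestricted actor, we prove three results:

- **A classification of anchors.** For $d\ge2$ and up to constants, two designs give unique fixed points in all finite-state MDPs: clean actions with a Rényi anchor, and fully corrupted actions with exact normalization. No regularity of the anchor is assumed.
- **The cost of the Rényi anchor.** Its normalization error diverges as $t\to0$, and its values converge to those of a soft Bellman equation at half the temperature.
- **A tight trade-off.** At clean actions, the best anchor with normalization error $B$ leaves fixed points $\Theta(de^{-4B/d})$ nats per step apart in the worst case. This holds for $\gamma\ge\frac12$ until $B$ is within $O(d)$ of the Rényi anchor's error. In a high-dimensional limit with $\gamma\ge\frac45$, the constant is $1/(8e)$.

## 2 RELATED WORK

**Score-based Entropy Estimation.** Denoising score matching learns the gradient of a corrupted log-density (Vincent, 2011). Lim et al. (2020) use it for entropy gradients in soft actor–critic and study the error caused by a nonzero noise level. Guth et al. (2025) add time scores to recover the energy up to a constant, and SNARL anchors that constant online. These works study the estimate for a given distribution. We study the fixed points of the loop that uses it. At clean actions, the average bonus is a version of the similarity-sensitive entropy used for exploration by Guo et al. (2021).

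**Fixed Points of Generalized Backups.** Non-expansive backups have unique fixed points (Littman & Szepesvári, 1996). Regularized MDPs are an instance (Geist et al., 2019), so the sufficiency of exact normalization at corrupted actions is standard. The closest negative result we know is due to Asadi & Littman (2017), who give a two-state MDP in which the Boltzmann backup has two fixed points. Our examples have the same shape. Their result concerns one operator, whereas ours covers every policy-dependent offset and has matching bounds.

**Techniques.** The classification adapts the Lie-bracket reasoning behind Carathéodory's (1909) derivation of entropy and Chow's (1939) theorem. The upper bound uses exponential weights in the manner of Davies (1987) and builds a potential from chains as Rockafellar (1966) does. For Riesz kernels, a smaller potential implies a smaller mass (Deny's principle; see Fuglede & Zorii, 2016). Lemma A.2 bounds how far a Gaussian analogue can fail under iteration.

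## 3 PRELIMINARIES

Fix a temperature $\tau>0$, a discount $\gamma\in(0,1)$ and a noise level $t\in(0,1)$, which SNARL calls $t_{\min}$. Let $\alpha=\sqrt{1-t}$ and $\mathcal A=[-1,1]^d$, and let $\mathcal P$ be the set of probability measures on $\mathcal A$. An MDP has finitely many states, with rewards and transition probabilities continuous in the action. We write $q$ for the standard Gaussian density.

**Anchors.** A policy $\pi\in\mathcal P$ has corrupted density $p^\pi(x)=\int\mathcal N(x;\alpha a,tI)\,\pi(da)$. Exact score matching gives the energy $-\log p^\pi+c(\pi)$, whose log-partition function is $-c(\pi)$. An *anchor* is any function $c:\mathcal P\to\mathbb R$. A constant offset does not affect policies, so we measure normalization error by the *range* $\sup c-\inf c$. Exact normalization is $c=0$. SNARL's Gaussian anchor is $c(\pi)=-\mathrm{KL}(q\|p^\pi_{t_{\max}})$, which has range at most $d(1-t_{\max})/t_{\max}$.

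**Read-out.** We allow the energy to be read at an action corrupted to a level $\sigma\in[0,t]$. The bonus is

$$U^\pi(a)=c(\pi)-\mathbb E_{z\sim q}\log p^\pi\big(\sqrt{1-\sigma}\,a+\sqrt\sigma\,z\big).\tag{1}$$

SNARL uses $\sigma=0$.

**Fixed Points.** A fixed point consists of values $V(s)$ and policies $\pi_s$ such that, with $Q(s,a)=r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]$,

$$Q(s,a)+\tau U^{\pi_s}(a)\le V(s)\ \text{ on }\mathcal A,\qquad\text{with equality on }\operatorname{supp}\pi_s.\tag{2}$$

Thus the energy is exact, the actor is optimal against the frozen energy and critic, and the critic equals its target. We measure non-uniqueness in nats per step by

$$\operatorname{Gap}(c)=\sup\frac{1-\gamma}{\tau}\,\|V-V'\|_\infty,\tag{3}$$

where the supremum is over all MDPs and pairs of their fixed points.

## 4 THE LIMITS OF ANCHORING

We first reduce uniqueness to a comparison of two policies. We then classify the anchors with zero gap and bound the gap of the others.

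### 4.1 Comparing Two Policies

For $\pi,\pi'\in\mathcal P$, put $H=U^{\pi'}-U^\pi$ and

$$\Delta=\min_{\operatorname{supp}\pi'}H,\qquad M=\max_{\operatorname{supp}\pi}H-\min_{\operatorname{supp}\pi'}H.\tag{4}$$

The quantity $M$ is symmetric in the two policies and does not depend on the anchor.

**Lemma 1 (informal).** *The gap is at most the supremum of $\Delta$ over all pairs. Any pair with $\Delta>0$ and $M$ small compared with $\Delta$ yields two fixed points that are $\Delta$ nats per step apart.*

Appendix A.1 gives the formal statement and its proof.

### 4.2 Which Anchors Give Unique Fixed Points

Define the *Rényi anchor*

$$R(\pi)=\tfrac12\log\mathbb E_{a\sim\pi}\big[p^\pi(a)/q(a)\big].\tag{5}$$

**Theorem 2.** *Let $\sigma\in[0,t]$, and assume $d\ge2$ if $0<\sigma<t$. Every MDP has exactly one fixed point if either*

1. *$\sigma=0$ and $c-R$ is constant, or*
2. *$\sigma=t$ and $c$ is constant.*

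*In every other case, some two-state MDP has two fixed points with different values.*

The proof (Appendix A.3) moves the atoms of a policy while adjusting their weights so that the bonus at each atom is unchanged to first order. Uniqueness dictates how the anchor changes along these motions. The motions do not commute, and their commutators determine the anchor in all remaining directions. For $0<\sigma<t$ the resulting constraints are inconsistent.

The one anchor that works at clean actions does not approximate MaxEnt RL.

**Proposition 3.** *For $t\le\frac12$, the range of $R$ lies between $\frac d4\log\frac1t$ and $\frac d4\log\frac et$. Fix an MDP and take $\sigma=0$, $c=R$. As $t\to0$, the values converge to the solution of*

$$V(s)=\frac\tau2\log\int_{\mathcal A}\frac{e^{2Q(s,a)/\tau}}{q(a)}\,da,\tag{6}$$

*and the policies converge weakly to $\pi_s\propto e^{Q(s,\cdot)/\tau}$.*

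For example, if $Q(s,\cdot)=\tau\log\varphi$ for a positive continuous density $\varphi$, the true soft value is zero. Equation (6) gives $\frac\tau2\log\int\varphi^2/q$, which is unbounded as $\varphi$ concentrates.

### 4.3 Trading Normalization for Uniqueness

Take $\sigma=0$. For $B\ge0$, let $G(B)$ be the infimum of $\operatorname{Gap}(c)$ over anchors of range at most $B$.

**Theorem 4.** *There is a universal constant $C$ such that:*

1. *For all $d,t,\gamma,B$, we have $G(B)\le\frac34\,de^{-4B/d}$.*
2. *If $\gamma\ge\frac12$ and $B\le\frac d4\log\frac1t-Cd$, then $G(B)\ge C^{-1}de^{-4B/d}$.*
3. *Let $d\ge3$, $\gamma\ge\frac45$ and $N=\lceil2e^{1+4B/(d-1)}\rceil$. If $dNt\le\alpha$, then $G(B)\ge(d-1)/(4N)$.*
4. *If $\gamma\ge\frac45$, $B/d\to\infty$, $B/d^2\to0$ and $dte^{4B/d}\to0$, then*

$$G(B)=(1+o(1))\,\frac{d}{8e}\,e^{-4B/d}.\tag{7}$$

The lower bounds do not decay with $t$, so reducing the noise level does not help. Appendices A.5 and A.6 give the proof. Appendix A.7 shows that the negative results persist when policies must have densities.

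## 5 CONSEQUENCES AT SNARL'S SETTINGS

SNARL's dog tasks use $d=38$, $t=10^{-4}$, $t_{\max}=0.99$ and $\gamma=0.99$. Table 1 evaluates our bounds at these values. The Gaussian anchor is in neither case of Theorem 2: on point masses $\delta_a$ it strictly decreases with $\|a\|$, while $R$ increases.

Table 1: Worst-case bounds over MDPs. These are not measurements on the tasks.

| Read-out | Anchor | Range (nats) | Gap (nats per step) |
|---|---|---|---|
| $\sigma=0$ | Gaussian or exact | $\le0.39$ | $\ge1.54$ |
| $\sigma=0$ | any | $\le10$ | $\ge0.54$ |
| $\sigma=0$ | Rényi | between 87 and 97 | $0$ |
| $\sigma=t$ | Gaussian | $\le0.39$ | in $(0,0.39]$ |
| $\sigma=t$ | exact | $0$ | $0$ |

At $\sigma=t$ the gap is at most the range (Appendix A.3, Step 1). Better normalization therefore drives the gap to zero once the energy is read at corrupted actions.

## 6 CONCLUSION

At clean actions, accurate normalization and unique fixed points are incompatible, and we have determined the rate at which one is exchanged for the other. Matching the read-out noise to the energy's noise level removes the conflict.

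The lower bounds are worst-case statements whose rewards depend on $t$ and vary on the length scale $\sqrt t$. They do not address training dynamics, function approximation or temperature tuning. We leave open intermediate read-out for $d=1$, and the order of $G(B)$ within $O(d)$ of the Rényi anchor's range.

## REPRODUCIBILITY STATEMENT

Appendix A contains all proofs. No experiments were run.

## A DERIVATION

Throughout, $\kappa=(1-\gamma)/\gamma$.

### A.1 Formal statement and proof of Lemma 1

**Lemma A.1 (Pairs of policies).** *We have $\operatorname{Gap}(c)\le\sup_{\pi,\pi'}\Delta$. If a pair satisfies $\Delta>\max(0,\kappa M)$, some two-state MDP has fixed points whose values differ by $\tau\Delta/(1-\gamma)$. Hence every pair satisfies*

$$\Delta\le\max(\operatorname{Gap}(c),\kappa M).\tag{8}$$

*Proof.* Given two fixed points, order them and choose $s$ so that $V'(s)-V(s)=\|V'-V\|_\infty$. Let $a\in\operatorname{supp}\pi'_s$ attain $\Delta$ for the pair $\pi_s,\pi'_s$. By (2),

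$$\|V'-V\|_\infty\le Q'(s,a)-Q(s,a)+\tau\Delta\le\gamma\|V'-V\|_\infty+\tau\Delta.$$

This proves the first claim.

For the second, put $g=\Delta/(1-\gamma)=\Delta+\Delta/\kappa$. Then $H\ge\Delta$ on $\operatorname{supp}\pi'$, and $H\le\Delta+M\le g$ on $\operatorname{supp}\pi$. Let $\bar H$ be $H$ clipped to $[\Delta,g]$.

One state is absorbing, with reward $-\tau U^\pi$, policy $\pi$ and value $0$. The other has reward $-\tau U^\pi-\tau(H-g)_+$. It returns to itself with probability $(g-\bar H)/(\gamma g)\in[0,1]$ and otherwise moves to the absorbing state. At this second state,

$$V=0\ \Rightarrow\ Q+\tau U^\pi=-\tau(H-g)_+,\qquad V=\tau g\ \Rightarrow\ Q+\tau U^{\pi'}=\tau g-\tau(\Delta-H)_+.$$

So both $(0,\pi)$ and $(\tau g,\pi')$ satisfy (2). □

### A.2 Kernel coordinates

Let $\lambda=\sqrt{\alpha/t}$, $K(x,y)=e^{-\|x-y\|^2/2}$ and $w(x)=e^{(1-\alpha)\|x\|^2/2}$. On $\lambda\mathcal A$ we have $1\le w\le e^{d\alpha/(2+2\alpha)}\le e^{d/4}$. Write $K\nu=\int K(\cdot,y)\,\nu(dy)$ and $\langle\nu,\nu'\rangle=\int K\nu\,d\nu'$. This is an inner product on finite signed measures, with norm $\|\nu\|$.

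Let $\nu_\pi$ be $w$ times the law of $\lambda a$ under $\pi$. Completing the square gives, for $a\in\mathbb R^d$,

$$p^\pi(a)=t^{-d/2}q(a)\,w(\lambda a)\,K\nu_\pi(\lambda a),\qquad R(\pi)=\tfrac d4\log\tfrac1t+\log\|\nu_\pi\|.\tag{9}$$

For $\sigma=0$, put $D(\pi'|\pi)=\max_{\operatorname{supp}\nu_{\pi'}}\log(K\nu_{\pi'}/K\nu_\pi)$. Integrating against $\nu_{\pi'}$ gives $\|\nu_{\pi'}\|^2\le e^{D(\pi'|\pi)}\langle\nu_{\pi'},\nu_\pi\rangle$. With (4) and Cauchy–Schwarz, we obtain

$$\Delta=c(\pi')-c(\pi)-D(\pi'|\pi),\qquad M=D(\pi'|\pi)+D(\pi|\pi'),\qquad D(\pi'|\pi)\ge R(\pi')-R(\pi).\tag{10}$$

The inequality is strict unless $\pi=\pi'$.

### A.3 Proof of Theorem 2

*Step 1: the two stated cases.* For $\sigma=0$ and $c=R$, (10) gives $\Delta<0$ whenever $\pi\ne\pi'$. For $\sigma=t$ and any anchor,

$$\Delta\le\mathbb E_{\pi'}H=c(\pi')-c(\pi)-\mathrm{KL}(p^{\pi'}\|p^\pi).$$

So the gap is at most the range, and $c=0$ gives $\Delta<0$ whenever $\pi\ne\pi'$. In both cases the values are unique by Lemma A.1. Two fixed points with equal values have $\Delta\ge0$ at each state by (2), so the policies are unique too.

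For existence, let $h$ denote differential entropy and define, for $\sigma=0$ and $\sigma=t$ respectively,

$$v(Q)=\tau\max_\pi\big\{\log\mathbb E_\pi[e^{Q/\tau}/q]-R(\pi)\big\},\qquad v(Q)=\max_\pi\big\{\mathbb E_\pi Q+\tau h(p^\pi)\big\}.$$

The maxima exist by weak continuity and compactness. Differentiating at a maximizer in the direction $\delta_a-\pi$ gives, respectively,

$$\frac{e^{Q(a)/\tau}}{q(a)}\le e^{v(Q)/\tau-R(\pi)}\,\frac{p^\pi(a)}{q(a)},\qquad Q(a)+\tau U^\pi(a)\le v(Q).$$

In each inequality the two sides have the same $\pi$-integral, so equality holds on the support. Each is therefore condition (2). Both maps $v$ are monotone and commute with adding constants. Hence $V\mapsto(v(Q(s,\cdot)))_s$ is a $\gamma$-contraction and has a fixed point.

*Step 2: uniqueness forces regularity.* From now on, suppose that no two-state MDP has fixed points with different values. Every nonzero finite positive measure on $\lambda\mathcal A$ is uniquely of the form $\nu=m\nu_\pi$ with $m>0$. Define

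$$\Phi(\nu)=c(\pi)+\log m,\qquad L_\nu(x)=\mathbb E\log K\nu(\xi),\qquad\xi=\rho x+\sqrt\theta\,z,$$

where $\rho=\sqrt{1-\sigma}$ and $\theta=\alpha\sigma/t$. Note that $0<\theta<\rho$ when $0<\sigma<t$.

By (9), $U^\pi(a)$ equals $\Phi(\nu)-L_\nu(\lambda a)$ plus a function of $a$ alone. Lemma A.1 gives $\Delta\le\kappa\max(M,0)$. Applying this in both orders yields

$$|\Phi(\nu')-\Phi(\nu)|\le(1+2\kappa)\max_{\operatorname{supp}\nu\,\cup\,\operatorname{supp}\nu'}|L_{\nu'}-L_\nu|.\tag{11}$$

Weak convergence to a nonzero measure makes $K\nu$ converge locally uniformly, with a common quadratic bound on $|\log K\nu|$. So $L_\nu$ converges uniformly on the cube, and $\Phi$ is weakly continuous.

Let $\Omega_n$ be the open set of parameters of measures $\sum_{j=1}^n m_j\delta_{x_j}$ with distinct interior atoms and positive weights. The function $L_\nu(x)$ is smooth in $x$ and these parameters. Thus $\Phi$ is locally Lipschitz on $\Omega_n$, and differentiable almost everywhere by Rademacher's theorem.

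*Step 3: motions that preserve $\Phi$.* Put $J(x,y)=\mathbb E[K(\xi,y)/K\nu(\xi)]$. A velocity $\dot\nu$ produces $\dot L(x)=\int J(x,y)\,\dot\nu(dy)$. Where the matrix $\Lambda=(J(x_i,x_j))_{ij}$ is invertible, the positions and the values $y_j=L_\nu(x_j)$ are local coordinates. There, define

$$T(x,y)=J(x,y)-\sum_{k,l}J(x,x_k)(\Lambda^{-1})_{kl}J(x_l,y).$$

This kernel vanishes when either argument is an atom. Write $\partial_e$ and $\partial'_e$ for derivatives in direction $e$ in the first and second argument.

Let the vector field $X_{i,e}$ move $x_i$ with velocity $e$ and change the weights at the rates $\dot m_k=-m_i\sum_l(\Lambda^{-1})_{kl}\,\partial'_eJ(x_l,x_i)$. Then $\dot L(x)=m_i\,\partial'_eT(x,x_i)$, which vanishes at every atom. Over a time $s$ the atoms move by $O(s)$, so the right side of (11) is $O(s^2)$. Hence $\Phi$ is constant along the flow of $X_{i,e}$.

In the local coordinates, $X_{i,e}=e\cdot\nabla_{x_i}+\partial_eL_\nu(x_i)\,\partial_{y_i}$. Put $S_{ij}=\partial_{e_1}\partial'_{e_1}T(x_i,x_j)$. For $j\ne i$, the field $X_{i,e_1}$ changes $\partial_{e_1}L_\nu(x_j)$ at the rate $m_iS_{ji}$. Therefore

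$$[X_{i,e_1},X_{j,e_1}]=m_iS_{ji}\,\partial_{y_j}-m_jS_{ij}\,\partial_{y_i}.$$

The commutator of the two flows at time $\sqrt s$ preserves $\Phi$ and moves a point by $s$ times this bracket, up to $o(s)$. Also, multiplying $\nu$ by $e^s$ adds $s$ to $\Phi$ and to every $y_j$. So wherever $\Phi$ is differentiable, the derivatives $\phi_j=\partial\Phi/\partial y_j$ satisfy

$$m_iS_{ji}\phi_j=m_jS_{ij}\phi_i,\qquad\sum_j\phi_j=1.\tag{12}$$

Call a point *regular* if $\Lambda$ is invertible and $S_{ij}\ne0$ for all $i\ne j$. At a regular point, (12) has at most one solution, and its entries are all nonzero. The equations $X_{i,e}\Phi=0$ then determine the rest of the gradient.

*Step 4: almost every point is regular.* Fix the positions. The quantities $\det\Lambda$ and $S_{ij}\det\Lambda$ are polynomials in $J$ and its derivatives at the atoms. For complex weights with positive real parts, $|K\nu|\ge(\operatorname{Re}m_1)K(\cdot,x_1)$, so the integrands defining these terms grow at most exponentially in $\|\xi\|$. The quantities are therefore analytic in the weights and converge as $m\to(1,0,\dots,0)$. By Fubini's theorem, it suffices to show that the limits are nonzero for almost all positions.

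In the limit, $J(x,y)=f(x)g(y)K(\sqrt\rho\,x,\sqrt\rho\,y)$ with $f,g$ smooth and positive. Since $T$ vanishes at atoms, these factors only multiply $S_{ij}$ by $f(x_i)g(x_j)$. After rescaling positions we may thus take $J=K$. Then $\Lambda$ is positive definite, and $S_{ij}\det\Lambda$ is an entire function of the positions in $\mathbb R^{nd}$.

Take $x_i-x_j=e_1$ and send the other atoms far from these two and from each other. With $k=e^{-1/2}$, we have $\partial_{e_1}\partial'_{e_1}K(x_i,x_j)=0$, and

$$S_{ij}\to-\begin{pmatrix}0&-k\end{pmatrix}\begin{pmatrix}1&k\\k&1\end{pmatrix}^{-1}\begin{pmatrix}k\\0\end{pmatrix}=-\frac{k^3}{1-k^2}\ne0.$$

So this entire function is nonzero almost everywhere.

*Step 5: at most one anchor.* Suppose two anchors satisfy the hypothesis of Step 2. The difference of their functions $\Phi$ is locally Lipschitz with zero gradient almost everywhere, so it is locally constant on each $\Omega_n$. Shrinking $m_2,\dots,m_n$ to zero and using weak continuity shows that it equals its value on the connected set $\Omega_1$. Finitely supported measures are weakly dense, so the anchors differ by a constant. With Step 1, this settles $\sigma\in\{0,t\}$.

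*Step 6: no anchor for $0<\sigma<t$.* Multiplying the three relations (12) for $n=3$ gives

$$S_{12}S_{23}S_{31}=S_{21}S_{32}S_{13}.\tag{13}$$

This holds at almost every regular point, hence at all of them by continuity.

Take $x_j=u_je_2$ with $(u_1,u_2,u_3)=(0,b,2b)$ and $0<2b<\lambda$, and take weights $(1,\varepsilon,\varepsilon^2)$. For small $\varepsilon$, $\Lambda$ is invertible. The first coordinates $x^1,y^1$ enter $J$ only through the factor $\exp(\rho x^1y^1-(1-\theta)(y^1)^2/2)$. Hence $S_{ij}=\rho J(x_i,x_j)>0$, and the point is regular. Expanding $1/K\nu$ in $\varepsilon$ gives

$$\log J(x_i,x_j)=\rho u_iu_j-\tfrac{1-\theta}2u_j^2-\varepsilon\,e^{-(1-\theta)b^2/2}\,e^{\rho bu_i}e^{\theta bu_j}+O(\varepsilon^2).$$

In the logarithm of the ratio of the two sides of (13), the first two terms cancel. The coefficient of $\varepsilon$ is a nonzero multiple of the determinant with rows $(1,e^{\rho bu_i},e^{\theta bu_i})$. This is the Vandermonde determinant of the distinct numbers $1,e^{\rho b^2},e^{\theta b^2}$. So (13) fails for small $\varepsilon$, a contradiction. □

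### A.4 Proof of Proposition 3

Write $R_t$ for $R$. With $h_k$ the orthonormal Hermite polynomials, Mehler's formula states that $\mathcal N(a;\alpha a',tI)/q(a)=\sum_k\alpha^{|k|}h_k(a)h_k(a')$. Thus

$$e^{2R_t(\pi)}=\sum_k\alpha^{|k|}(\mathbb E_\pi h_k)^2\ge1.$$

By Parseval's identity, $R_t(\pi)$ increases as $t\downarrow0$ to $R_0(\pi)=\frac12\log\int\pi^2/q$. This is read as infinite when $\pi$ has no square-integrable density.

By (9), $\sup R_t=\frac d4\log\frac1t+\frac{d\alpha}{2+2\alpha}$, attained by a point mass at a corner. For $t\le\frac12$ the last term lies in $[0.2d,0.25d]$. Taking $\pi\propto q\mathbf 1_{\mathcal A}$ gives $0\le\inf R_t\le-\frac12\log\int_{\mathcal A}q<0.2d$. This proves the bounds on the range.

Let $v_t$ be the first map in Step 1 above, and let $v_0$ be the right side of (6). By Cauchy–Schwarz,

$$\tau\log\mathbb E_\pi[e^{Q/\tau}/q]-\tau R_0(\pi)\le v_0(Q),$$

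with equality exactly when $\pi\propto e^{Q/\tau}$. Since $R_t\le R_0$, it follows that $v_t\ge v_0$.

Suppose $Q_t\to Q$ uniformly and the maximizers converge weakly to $\pi$ along a subsequence. For fixed $t_0$, eventually $R_t\ge R_{t_0}$. Along the subsequence, therefore,

$$\limsup v_t(Q_t)\le\tau\log\mathbb E_\pi[e^{Q/\tau}/q]-\tau R_{t_0}(\pi).$$

Letting $t_0\to0$ shows that $v_t(Q_t)\to v_0(Q)$ and $\pi\propto e^{Q/\tau}$. The backups are $\gamma$-contractions that converge pointwise, so their fixed points converge. The policies then converge by what was just shown. □

### A.5 The upper bounds in Theorem 4

**Lemma A.2 (Growth along chains).** *Let $N\ge1$ and $\ell\ge1$, and put $n=N+\ell$ and $\beta=1+\frac1{2\ell(\ell+1)}$. For any policies $\pi_0,\dots,\pi_N$, the numbers $D_k=D(\pi_k|\pi_{k-1})$ satisfy*

$$-\sum_{k=1}^ND_k\le\frac d4\log\Theta,\qquad\Theta=\beta^{2N}\,\frac{(\beta n)^2}{2\beta n-1}\,e^{\min(1,\,nt/2)}.$$

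*Proof. Step 1: reduction to a point source.* Put $\nu_k=e^{-D_1-\dots-D_k}\nu_{\pi_k}$, so that $K\nu_k\le K\nu_{k-1}$ on $\operatorname{supp}\nu_k$. For $y\in\lambda\mathcal A$, define $\mu^y_0=\delta_y$ and $\mu^y_k=(K\mu^y_{k-1}/K\nu_{k-1})\,\nu_k$. By induction, $\nu_k=\int\mu_k^y\,\nu_0(dy)$. Since $\nu_\pi/w$ is always a probability measure,

$$e^{-\sum_kD_k}=\int\frac{d\nu_N}w\le\sup_y\int\frac{w(y)}{w(x)}\,\mu_N^y(dx).$$

Fix $y$, and let $\mu_k$ be $\mu_k^y$ translated by $-y$.

*Step 2: a weighted norm.* Let $n_k=k+\ell$ and $\zeta_k=e^{\|x\|^2/(2n_k)}\mu_k$, and translate each $\nu_k$ by $-y$ as well. Write $\zeta_k=f\nu_k$. The inequality $2f(x)f(x')\le f(x)^2+f(x')^2$ gives

$$\|\zeta_k\|^2\le\int f^2K\nu_k\,d\nu_k\le\int f^2K\nu_{k-1}\,d\nu_k=\iint K(sx,x'/s)\,\zeta_k(dx)\,\zeta_{k-1}(dx'),$$

where $s^2=n_{k-1}/n_k$. The last step uses $1-1/n_k=s^2$ and $1+1/n_{k-1}=s^{-2}$. In Fourier terms, the right side is $\int\hat\zeta_k(s\omega)\overline{\hat\zeta_{k-1}(\omega/s)}\,q(\omega)\,d\omega$.

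Define

$$\|\zeta\|_\beta^2=\iint K^\beta\,d\zeta\,d\zeta=(2\pi\beta)^{-d/2}\int|\hat\zeta(\omega)|^2e^{-\|\omega\|^2/(2\beta)}\,d\omega.$$

Because $(s^2+s^{-2})/2=1+1/(2n_{k-1}n_k)\le\beta$, we have $e^{-\|\omega\|^2/2}\le e^{-\|s\omega\|^2/(4\beta)}e^{-\|\omega/s\|^2/(4\beta)}$. Cauchy–Schwarz now gives $\|\zeta_k\|^2\le\beta^{d/2}\|\zeta_k\|_\beta\|\zeta_{k-1}\|_\beta$, since the two Jacobians cancel. As $\zeta_k$ is positive, $\|\zeta_k\|_\beta\le\|\zeta_k\|$. Starting from $\|\zeta_0\|_\beta=1$, we obtain $\|\zeta_N\|_\beta\le\beta^{Nd/2}$.

*Step 3: from norm to mass.* The function $e^{-\|x-u\|^2/(2n)}$ is the $K^\beta$-potential of $(\beta n)^{d/2}\mathcal N(u,(n-1/\beta)I)$. This measure has squared $\beta$-norm $(\beta n)^d(2\beta n-1)^{-d/2}$. So for every $u$,

$$\int e^{-\|x-u\|^2/(2n)}\,d\zeta_N\le\Big(\beta^{2N}\frac{(\beta n)^2}{2\beta n-1}\Big)^{d/4}.$$

Taking $u=0$ and using $w(y)/w(y+x)\le e^{d/4}$ gives the claim with $1$ in place of the minimum. Alternatively, $w(y)/w(y+x)\le e^{-\langle v,x\rangle}$ with $v=(1-\alpha)y$, and $\|v\|^2\le dt\alpha/(1+\alpha)^2\le dt/4$. Taking $u=-nv$ costs a factor $e^{n\|v\|^2/2}\le e^{ndt/8}$, which gives the claim with $nt/2$. □

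**Constructing the anchor.** Let $\Theta_N$ be the infimum of $\Theta$ over $\ell$, and put

$$E=e^{4B/d},\qquad\varepsilon=\sup_{N\ge1}\frac d{4N}\log\frac{\Theta_N}E,\qquad c(\pi)=\inf\sum_{k=1}^N(D_k+\varepsilon).$$

The last infimum is over all chains that end at $\pi$, including the chain with $N=0$. Lemma A.2 gives $-B\le c\le0$. Appending one step to a chain gives $c(\pi')\le c(\pi)+D(\pi'|\pi)+\varepsilon$. So $G(B)\le\varepsilon$ by (10) and Lemma A.1.

For part 1, take $\ell=N$. Then $\beta^{2N}\le\sqrt e$ and $2\le\beta n\le5N/2$, so $\Theta_N\le\sqrt e\cdot\frac53N\cdot e\le3eN$. Since $\log x\le x/e$, we get $\varepsilon\le3d/(4E)$.

For the upper bound in part 4, note that $E\to\infty$ and $tE\to0$. By $\Theta_N\le3eN$, the terms with $N\le E/(3e)$ are nonpositive, and those with $N\ge40E$ are at most $\frac d{4E}\cdot\frac{\log(120e)}{40}<\frac d{8eE}$. For the remaining $N$, the choice $\ell=N^{2/3}$ gives $\Theta_N\le(1+o(1))N/2$ uniformly. Then $\log x\le x/e$ gives $\varepsilon\le(1+o(1))\,d/(8eE)$. □

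### A.6 The lower bounds in Theorem 4

Let $c$ have range at most $B$, and put $F=c-R$. By (10), $M\ge0$ and

$$F(\pi')-F(\pi)=\Delta+D(\pi'|\pi)-R(\pi')+R(\pi)\le\Delta+M.\tag{14}$$

We build chains along which $R$ falls substantially while $\sum M$ stays small. We specify each $\nu_\pi$ up to a positive factor, which does not affect $M$.

**Part 2: repeated splitting.** First work on the line. Let $n\ge2$ be a power of two and let $\eta=1/n$. Start from $\delta_0$ and run stages $h=n/2,n/4,\dots,1$. In stage $h$, replace each current atom $p$ by two equal atoms $p\pm r$, and increase $r$ from $0$ to $h$ in steps of $\eta$. The parents $p$ in this stage have spacing $4h$. After fewer than $n^2$ steps we reach the uniform measure on the $n$ odd integers in $(-n,n)$. Its squared norm is at most $n^{-1}\sum_{j\in\mathbb Z}e^{-2j^2}\le2/n$.

Consider a step from $r$ to $r+\eta$. For $s,u\in[r,r+\eta]$, the potential at $p\pm u$ of the measure with parameter $s$ is proportional to $A+W$. Here $A=2e^{-(s^2+u^2)/2}\cosh(su)$ comes from the children of $p$, and $W$ comes from all other atoms.

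We have $A\ge e^{-1/2}$ and $|\partial_sA|\le2$. The other atoms come in groups of at most four, at distance at least $2hj$ for $j=1,2,\dots$, so $W+|\partial_sW|=O(e^{-h^2})$. Thus $\log(1+W/A)$ changes by $O(\eta e^{-h^2})$ during the step. Since $\partial_s\partial_u\log A=\tanh(su)+su\operatorname{sech}^2(su)\le2$,

$$M\le\iint_{[r,r+\eta]^2}\partial_s\partial_u\log A\;ds\,du+O(\eta e^{-h^2})\le2\eta^2+O(\eta e^{-h^2}).$$

Stage $h$ has $h/\eta$ steps, so $\sum M\le C_0$ for a universal constant $C_0$.

Now take $d$-fold products of these measures. They lie in $\lambda\mathcal A$ if $n\le\lambda$. Potentials factorize, so $\sum M\le C_0d$. The mass of $\nu_\pi$ lies in $[1,e^{d/4}]$, so by (9), $R$ falls by at least $\frac d2\log\frac n2-\frac d4$ along the chain.

For $\gamma\ge\frac12$, (8) and (14) bound each increment of $F$ by $\operatorname{Gap}(c)+2M$. Summing gives

$$n^2\operatorname{Gap}(c)\ge\tfrac d2\log n-B-C_1d$$

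with $C_1$ universal. Choose the least $n$ for which the right side is at least $d$. Then $n^2\le4e^{4C_1+4}e^{4B/d}$ and $\operatorname{Gap}(c)\ge d/n^2$. For $C$ large enough, the hypothesis on $B$ forces $\alpha\ge\frac12$ and $n^2\le\alpha/t=\lambda^2$, as required. □

**Part 3: expanding spheres.** Let $\eta^2=d/(2N)$, and let the $k$-th measure be uniform on the sphere of radius $r_k=k\eta$, for $0\le k\le N$. Since $r_N^2=dN/2\le\lambda^2/2$, the spheres lie in $\lambda\mathcal A$, and $w\le e^{1/8}$ on them.

The uniform probability measure on sphere $j$ has potential $e^{-(r_j-r_k)^2/2}\psi(r_jr_k)$ on sphere $k$, where

$$\psi(s)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\int_0^2e^{-sy}\big(y(2-y)\big)^{(d-3)/2}\,dy.$$

After substituting $s=e^u$ and $y=e^v$, the integrand is jointly log-concave in $(u,v)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\psi(e^u)$ is log-concave. The $k$-th step therefore has

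$$M=\eta^2+\log\frac{\psi(r_k^2)\,\psi(r_{k-1}^2)}{\psi(r_kr_{k-1})^2}\le\eta^2.$$

For $k=1$ the same bound follows from $\psi\le\psi(0)=1$.

Potentials are constant on spheres, so $e^{D(\pi'|\pi)}=\|\nu_{\pi'}\|^2/\langle\nu_\pi,\nu_{\pi'}\rangle$. The increment in (14) thus equals $\Delta+M/2$. Since $\kappa\le\frac14$, summing and using (8) gives

$$F(\pi_N)-F(\pi_0)\le\max\big(N\operatorname{Gap}(c),\,d/8\big)+d/4.$$

The bound $2-y\le2$ and Stirling's inequality $\Gamma(x)\le\sqrt{2\pi}\,x^{x-1/2}e^{-x+1/(12x)}$ give

$$\psi(s)\le2^{-1/2}e^{1/(6d)-d/2}(d/s)^{(d-1)/2}\le e^{-1/4-d/2}(d/s)^{(d-1)/2}.$$

Consequently,

$$F(\pi_N)-F(\pi_0)\ge-B-\tfrac12\log\psi(dN/2)-\tfrac18\ge-B+\tfrac d4+\tfrac{d-1}4\log\tfrac N2\ge\tfrac d4+\tfrac{d-1}4.$$

Since $(d-1)/4>d/8$, we conclude that $\operatorname{Gap}(c)\ge(d-1)/(4N)$.

Under the hypotheses of part 4, we have $d\to\infty$, $N=(2e+o(1))e^{4B/d}$ and $dNt\to0$. Part 3 then gives the lower bound in (7). □

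### A.7 Policies with densities

The second assertion of Theorem 2 and the lower bounds in Theorem 4 remain true if $\mathcal P$ contains only policies with densities. To see this, replace a policy by the law of $(1-\varepsilon)a+\varepsilon u$, with $u$ independent and uniform on $\mathcal A$. As $\varepsilon\to0$, the supports converge in Hausdorff distance and the functions $L_\nu$ converge uniformly. Hence $D$, $M$ and $R$ converge.

Appendix A.6 uses finitely many of these quantities, and it uses the anchor only through (8) and its range. Its conclusions therefore pass to the limit. In Appendix A.3, inequality (11) extends $\Phi$ continuously to all nonzero positive measures, and it holds for the extension by the same approximation. Steps 3 to 6 use only (11) and the scaling of $\Phi$. □
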